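\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[boxed]{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PD}{\mathbb P_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\title{The Learning Curve of Data-Driven Linear System Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solver that has seen past linear systems from an application can often solve new ones faster. Generalization bounds for such solvers grow with the number of trainable parameters. They do not provide an efficient learner, and they do not say how fast the best solver can become with a given amount of data.

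We settle both questions for positive definite systems of order $n$ that share an unknown preconditioner with condition number $\kappa$. After $N$ training systems, the optimal number of matrix-vector products for a new system is
\[
\min\Big\{n,\ \kappa,\ \tfrac nN+\min\big\{(\kappa n)^{1/3},\sqrt{\kappa(1+n/N)}\big\}\Big\},
\]
up to constants and a factor of $\ln\kappa$ in $N$. The lower bound holds for every solver. The upper bound is attained by conjugate gradients with a preconditioner learned in polynomial time. In particular, about $n$ samples suffice to match the unknown preconditioner, although the pseudo-dimension is $\Omega(n^2)$. The learning can be done online, with one extra product per system. A variant competes with every fixed preconditioner on arbitrary sequences of systems.
\end{abstract}

\section{Introduction}
Linear systems rarely come alone. Simulation, inference and optimization produce long sequences of them, and the systems in a sequence usually have much in common. A \emph{data-driven} solver tries to exploit this, by learning a preconditioner or a multigrid prolongation from earlier systems and using it on later ones \cite{LGM20,LCDM23}. This is an instance of self-improving algorithm design \cite{ACC11}, which has also been successful for low rank approximation \cite{IVY19}.

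Bartlett, Indyk and Wagner \cite{BIW22} gave the first generalization bounds for algorithms of this kind, in the PAC-learning model of \cite{GR17}. They showed that for learned sketches and learned multigrid, the number of samples needed for uniform convergence is roughly proportional to the number of trainable parameters.

Two basic questions lie beyond such bounds. The first, raised in \cite{BIW22}, is computational: can good parameters be \emph{found} efficiently? The second concerns the value of the data itself. A generalization bound describes one parameterized family of algorithms. What one would like to know is how fast \emph{any} solver can become after seeing $N$ examples. We call this function of $N$ the \emph{learning curve} of the problem.

\paragraph{Our contribution.}
We determine the learning curve of solving positive definite linear systems, with cost measured in matrix-vector products. Our only assumption is that some preconditioner, unknown to the solver, gives every system in the distribution condition number at most $\kappa$. A solver that knew it would use $O(\sqrt\kappa)$ products, and a solver with no data needs $\Omega(n)$. We find the whole tradeoff between these extremes, and attain it with a polynomial time learner.

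The curve has an unexpected shape. One sample brings the cost down to $O(\kappa)$. For $\sqrt n\ll\kappa\le n$ the cost then falls in two separate stages. Between them is a plateau at $(\kappa n)^{1/3}$, on which more data helps no solver by more than a constant factor. The cost reaches $\sqrt\kappa$ at $N=\widetilde\Theta(n)$, which is the square root of the number of parameters being learned.\footnote{$\widetilde\Theta$ hides factors logarithmic in $\kappa$.}

Our learners do not minimize an empirical loss. They make low rank corrections built from vectors that conjugate gradients has already computed, so they can learn while solving. The same approach gives an agnostic guarantee for arbitrary sequences of systems, and a related argument gives an efficient learner for multigrid prolongations.

\section{Background and Main Results}

\subsection{Learning Framework for Linear System Solvers}
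Let $\PD$ be the set of symmetric positive definite matrices of order $n$. A \emph{system} is a pair $(A,b)$ with $A\in\PD$ and $0\ne b\in\R^n$. We write $x^*=A^{-1}b$ and $\norm{x}_A=\sqrt{x^TAx}$, and use $\norm{\cdot}$ for the Euclidean and operator norms. For $A,M\in\PD$, let $\lambda_1(A,M)\ge\dots\ge\lambda_n(A,M)$ be the eigenvalues of $M^{-1}A$, and let $\kappa(A,M)=\lambda_1(A,M)/\lambda_n(A,M)$.

A distribution $\mathcal D$ over systems is \emph{$\kappa$-preconditionable} if there is $M_*\in\PD$ such that $\kappa(A,M_*)\le\kappa$ almost surely. The scale and the condition number of $A$ itself are unrestricted.

\begin{definition}[learning curve]\label{def:curve}
A \emph{data-driven solver} receives $N$ independent samples from $\mathcal D$, written out in full. For a fresh sample $(A,b)$, it then receives $b$, adaptively computes at most $q$ products $v\mapsto Av$, and outputs $\hat x$. It may use randomness and unlimited computation. It \emph{succeeds} if $\norm{\hat x-x^*}_A\le\frac12\norm{x^*}_A$.

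We let $Q(n,\kappa,N)$ be the least positive integer $q$ for which some solver succeeds with probability at least $2/3$ on every $\kappa$-preconditionable distribution.
\end{definition}

\subsection{Learning-Based Preconditioning}\label{sec:alg}
\paragraph{PCG.}
The $j$-th iterate $x_j$ of conjugate gradients with preconditioner $M$ (PCG) minimizes $\norm{x-x^*}_A$ over
\[ \mathcal K_j=\spn\{(M^{-1}A)^iM^{-1}b:0\le i<j\}. \]
Each step uses one product with $A$ and one with $M^{-1}$, and $x_n=x^*$. Let $r_j=b-Ax_j$.

Our online results use the usual stopping test. We fix $\epsilon\in(0,1)$, and call the system \emph{solved} once $\norm{r_j}\le\epsilon\norm b$. A \emph{run} of PCG ends at that step, or is cut off earlier. Thus a run of length $q$ always has $\norm{r_{q-1}}>\epsilon\norm b$. The textbook bound on its length is
\[ q-1\le\Lambda(A)\sqrt{\kappa(A,M)},\qquad\text{where}\quad\Lambda(A)=\tfrac12\ln\big(2\sqrt{\kappa(A,I)}/\epsilon\big). \]

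\paragraph{The learner.}
Let $Z\subseteq\R^n$ be a subspace of dimension $p$. It has a basis $y_1,\dots,y_p$ that is $M$-orthonormal and $A$-orthogonal. The numbers $\theta_i=y_i^TAy_i$, ordered as $\theta_1\ge\dots\ge\theta_p$, are the \emph{Ritz values} of $(A,M)$ on $Z$. We set $g=My_p$. For $1\le k<p$, we let $F_k\in\R^{n\times k}$ be a basis of $\spn\{Ay_1,\dots,Ay_k\}$ with $F_k^TM^{-1}F_k=I$.

Algorithm~\ref{alg:main} enlarges $M$ along $F_k$, and may shrink it along $g$. Rules I and II take $\kappa$ as input. Rule III takes a step size $\delta$, a cutoff $H$ on the length of a run, and a memory size $\ell$.

\begin{algorithm}[t]
\caption{Updating the preconditioner after a run}\label{alg:main}
\smallskip
\textbf{Input:} the current $M\in\PD$ (initially $M_0$), and a run of length $q$ on $(A,b)$ that used $M$.
\smallskip\hrule\smallskip
Compute the Ritz values and vectors on $Z=\mathcal K_q+\spn\{r_{q-1}\}$, using one more product with $A$. Then apply the chosen rule.
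\begin{description}
\item[Rule I.] Let $L$ be the largest $k$ with $\theta_k\ge4\kappa k\,\theta_p$. Set $M\leftarrow M+2F_LF_L^T-\frac12gg^T$.
\item[Rule II.] Let $L$ be the largest $k$ with $\theta_k\ge4\kappa\frac nk\,\theta_p$. Set $M\leftarrow M+2F_LF_L^T$.
\item[Rule III.] Let $k=\lceil\delta(q-1)\rceil$ and $\eta=\delta(q-1)/H$. Set
\[ M\leftarrow M+(e^{\eta/k}-1)F_kF_k^T-(1-e^{-\eta})gg^T. \]
If $M-M_0$ is now stored as more than $2\ell$ rank one terms, compress it (Appendix~\ref{app:compress}).
\end{description}
In Rules I and II, if no such $k$ exists then $L=0$ and $M$ is unchanged. In Rule III, $M$ is unchanged if $q=1$.
\end{algorithm}

\subsection{Our Main Results}
Define
\[ R(n,\kappa,N)=\min\Big\{n,\ \kappa,\ \frac nN+\min\Big\{(\kappa n)^{1/3},\ \sqrt{\kappa\,(1+n/N)}\Big\}\Big\}. \]

\begin{theorem}\label{thm:main}
For all integers $n,N\ge1$ and all $\kappa\ge3$,
\[ \Omega\big(R(n,\kappa,N)\big)\ \le\ Q(n,\kappa,N)\ \le\ O\big(R(n,\kappa,N/\ln\kappa)\big). \]
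The upper bound is attained by PCG, with a preconditioner computed from the samples in time $O(Nn^3)$.
\end{theorem}

For $\sqrt n\le\kappa\le n$, the curve has the five phases shown below, up to constants. For $\kappa\le\sqrt n$ the second and third phases disappear, and the fourth starts at $N=n/\kappa$.
\begin{center}\small
\begin{tabular}{c|ccccc}
$N$ & $[1,\frac n\kappa]$ & $[\frac n\kappa,(\frac{n^2}\kappa)^{1/3}]$ & $[(\frac{n^2}\kappa)^{1/3},(\kappa n)^{1/3}]$ & $[(\kappa n)^{1/3},n]$ & $[n,\infty)$\\[3pt]\hline
\rule{0pt}{12pt}$R$ & $\kappa$ & $n/N$ & $(\kappa n)^{1/3}$ & $\sqrt{\kappa n/N}$ & $\sqrt\kappa$
\end{tabular}
\end{center}

The lower bound allows the solver to read every training matrix. The next theorem gives the same rates for a solver that sees only its own products, even when the systems are chosen adversarially.

\begin{theorem}\label{thm:online}
Let $(A_t,b_t)$, $t=1,\dots,N$, be any systems with $\kappa(A_t,M_*)\le\kappa$ and $\Lambda(A_t)\le\Lambda$. Solve them in order by PCG, applying Algorithm~\ref{alg:main} after each one. Let $\beta=3n\ln\kappa(M_0,M_*)/N$. The average number of products per system is at most
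\[ 2+\beta+2\Lambda\sqrt{\kappa(1+\beta)}\quad\text{with Rule I,}\qquad 2+\beta+3(\Lambda^2\kappa n)^{1/3}\quad\text{with Rule II.} \]
\end{theorem}

One can ensure $\kappa(M_0,M_*)\le\kappa$ by spending $n$ products once, to set $M_0=A_1$.

Our third result is agnostic: it does not assume that a good preconditioner exists. Writing $\lambda_i=\lambda_i(A,M)$, define
\[ \tau(A,M)=\min_{0\le h<n}\Big\{\Lambda(A)\sqrt{\lambda_{h+1}/\lambda_n}+\frac1{2\delta}\sum_{i\le h}\ln\frac{\lambda_i}{\lambda_{h+1}}\Big\}. \]
The choice $h=0$ is the textbook bound. Larger $h$ discards outlying eigenvalues at a logarithmic price. Also define
\[ d_1(M,M')=\sum_i|\ln\lambda_i(M,M')|,\qquad d_2(M,M')^2=\sum_i\ln^2\lambda_i(M,M'). \]

\begin{theorem}\label{thm:agnostic}
Let $\delta\in(0,\frac14]$, and let $H\ge2$ and $1\le\ell\le n$ be integers. Process any $N$ systems with Rule III, cutting off each run after $H$ steps, and let $q_t$ be the length of run $t$. Let $M_*\in\PD$ be arbitrary if $\ell=n$, and let it satisfy $d_1(M_0,M_*)\le\delta\ell$ otherwise. Then
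\[ (1-3\delta)\sum_t(q_t-1)\ \le\ \sum_{t=1}^N\tau(A_t,M_*)+\frac H{4\delta}\,d_2(M_0,M_*)^2. \]
Furthermore, suppose that $\tau(A_t,M_*)\le(H-1)/3$ for all $t$, and that an unsolved system is retried with the updated preconditioner. Then every system is eventually solved, and the bound holds with the left side summed over all runs.

For $M_0=I$, the algorithm spends amortized time $O(n(\ell+H))$ per product, apart from the product itself.
\end{theorem}

This implies a PAC guarantee. Suppose the systems are independent samples from an arbitrary $\mathcal D$, and output the preconditioner used in a uniformly random round. The preconditioner of round $t$ is independent of system $t$. So the expected length of a run on a fresh system, cut off at $H$, equals $\frac1N\E\sum_tq_t$. If $H=O(\E\,\tau(A,M_*))$, this is at most
\[ 1+(1+O(\delta))\,\E\,\tau(A,M_*)\qquad\text{once}\qquad N\ge d_2(M_0,M_*)^2/\delta^2. \]
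Two cases are instructive. If $\ell=n$, we may rescale $M_*$ so that $d_2(M_0,M_*)^2\le\frac n4\ln^2\kappa(M_0,M_*)$, and again about $n$ samples suffice. If $M_*-M_0$ has rank $m$ and all $\lambda_i(M_0,M_*)$ lie in $[1/\Gamma,\Gamma]$, then $m\ln^2\Gamma/\delta^2$ samples and memory $\ell=\lceil m\ln\Gamma/\delta\rceil$ suffice. Neither depends on $n$.

\paragraph{Other learning-based solvers.}
Section~\ref{sec:other} treats sparse preconditioners, least squares and multigrid.

\begin{remark}[on the scope of the results]
Theorem~\ref{thm:main} leaves a factor of $\ln\kappa$ in the sample size, and its lower bound is for constant accuracy. Theorem~\ref{thm:agnostic} compares our actual iteration count with the bound $\tau$ for $M_*$. The actual count for $M_*$ can be smaller, for instance if the spectrum is clustered. In both theorems $M_*$ is one fixed matrix, not a function of the input.
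\end{remark}

\begin{remark}[on the computational model]
We work in exact real arithmetic, and charge time $O(m^3)$ for a symmetric eigendecomposition of order $m$. The lower bound places no restriction on precision or running time.
\end{remark}

\subsection{Technical Overview}
A long run of PCG forces its Ritz values to be spread out. If their spread exceeds $\kappa$, then $M$ must be smaller relative to $M_*$ along $F_k$ than it is along $g$. Only this comparison is available, since each system has its own unknown scale. We therefore use scale invariant potentials, which compare the determinant of $M_*^{-1}M$ with its trace (Rule I) or with its largest eigenvalue (Rule II). The key point is that a spread of $4\kappa L$ lets one shrunken direction pay for $L$ enlarged ones. So a slower run makes more progress, and this produces the tradeoff between samples and products.

For the lower bound we plant $10N$ independent Wishart matrices of order $r$ in known subspaces. A fresh sample is usually one that the solver has not seen, and then it needs $\Omega(r)$ products. The main step is to show that these independent systems share a preconditioner whose condition number is far smaller than $r^2$. It is obtained by adding up their inverses. The two ways in which the planted blocks interfere give the terms $\sqrt{\kappa n/N}$ and $(\kappa n)^{1/3}$.

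\paragraph{Proof roadmap.}
Section~\ref{sec:ritz} proves the facts about Ritz values used throughout. Section~\ref{sec:warm} treats a single sample. Section~\ref{sec:ub} proves Theorem~\ref{thm:online} and the upper bound of Theorem~\ref{thm:main}. The lower bound is in Appendix~\ref{app:lb}, and Theorem~\ref{thm:agnostic} is proved in Appendix~\ref{app:agnostic}.

\subsection{Related Work}
The bounds of \cite{BIW22}, sharpened for sketches in \cite{SO23}, go through uniform convergence. Appendix~\ref{app:related} shows that the corresponding dimension in our setting is $\Omega(n^2)$. The closest prior work on efficient learning is \cite{KCBT24}, which proves regret bounds for tuning the scalar relaxation parameter of a solver over a sequence of systems. We learn an entire matrix.

Reusing Ritz vectors across systems is established practice \cite{PdS06,Ber20}. We are not aware of an analysis that compares it with the best fixed preconditioner. The idea that slow progress certifies a useful rank one update is due to \cite{DH07}, and \cite{Vla23} extends it to slowly changing matrices. Their potential measures distance to the current system, whereas our consecutive systems need not be close. Optimal structured preconditioners for a single matrix are studied in \cite{JLM23,DET25}, and \cite{GCYU25} learns a preconditioner online while minimizing a single function.

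Several of our tools have known sources. The potential for Rule I is a form of Kaporin's condition number \cite{Kap94}, and similar comparisons of trace and determinant appear in quasi-Newton and rescaling methods \cite{BN89,DVZ20}. Rule III is a form of Riemannian gradient descent. Geodesic convexity of the log condition number is shown in \cite{DET25}, and Lemma~\ref{lem:step} is a matrix case of the curvature-free analysis of Busemann functions in \cite{CK25}. Our compression step adapts Frequent Directions \cite{Lib13}. The hidden Wishart method is from \cite{BHSW20}. For systems with a known preconditioner, \cite{DEM26} proves the sharp lower bound $\Omega(\sqrt\kappa\log(1/\epsilon))$.

\section{The Rayleigh-Ritz Framework}\label{sec:ritz}
We start from the classical convergence bound for PCG.

\begin{fact}[\cite{AL86}]\label{fct:cg}
Let $\lambda_i=\lambda_i(A,M)$. For all $j\ge0$ and $0\le k<n$,
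\[ \norm{x_j-x^*}_A\le2\exp\big(-2(j-k)\sqrt{\lambda_n/\lambda_{k+1}}\big)\,\norm{x^*}_A. \]
\end{fact}
For $j\ge k$ it follows by multiplying the Chebyshev polynomial of $[\lambda_n,\lambda_{k+1}]$ by $\prod_{i\le k}(1-\lambda/\lambda_i)$. For $j<k$ it is trivial. The next lemma replaces the eigenvalues by quantities that the solver can see.

\begin{lemma}\label{lem:ritz}
For a run of length $q$, the subspace $Z=\mathcal K_q+\spn\{r_{q-1}\}$ has dimension $p\ge q$, and
\[ q-1\le k+\Lambda(A)\sqrt{\theta_{k+1}/\theta_p}\qquad\text{for all }0\le k<p. \]
\end{lemma}
\begin{proof}
If $\dim\mathcal K_q<q$, then $\mathcal K_{q-1}$ is invariant under $M^{-1}A$ and contains $x^*$. This contradicts $r_{q-1}\ne0$, so $p\ge q$.

Let $Y=[y_1\cdots y_p]$, and consider the small system $(Y^TAY,Y^Tb)$, whose eigenvalues are the $\theta_i$. The matrix $YY^TM$ is the identity on $Z$. By induction, $Y(Y^TAY)^iY^Tb=(M^{-1}A)^iM^{-1}b$ for $i<q$. Hence $Y$ maps the $(q-1)$-st unpreconditioned iterate of the small system to $x_{q-1}$. It maps the solution of the small system to the $A$-orthogonal projection $x_Z$ of $x^*$ onto $Z$. Fact~\ref{fct:cg} gives
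\[ \norm{x_Z-x_{q-1}}_A\le2\exp\big(-2(q-1-k)\sqrt{\theta_p/\theta_{k+1}}\big)\,\norm{x_Z}_A, \]
and $\norm{x_Z}_A\le\norm{x^*}_A\le\norm{A^{-1}}^{1/2}\norm b$. The vector $r=r_{q-1}$ lies in $Z$, so
\[ \norm r^2=r^TA(x^*-x_{q-1})=r^TA(x_Z-x_{q-1})\le\norm A^{1/2}\,\norm r\,\norm{x_Z-x_{q-1}}_A. \]
Combine these with $\norm r>\epsilon\norm b$ and take logarithms.
\end{proof}

\begin{lemma}\label{lem:dirs}
For any subspace $Z$ and any $1\le k<p$, the matrix $M^{-1/2}[F_k\ \,g]$ has orthonormal columns. Moreover, $F_k^TA^{-1}F_k\preceq\theta_k^{-1}I$ and $g^TA^{-1}g\ge\theta_p^{-1}$.
\end{lemma}
\begin{proof}
We have $g^TM^{-1}g=y_p^TMy_p=1$. Also $F_k^TM^{-1}g=F_k^Ty_p=0$, since the $y_i$ are $A$-orthogonal.

Any $f$ in the range of $F_k$ is $Ay$ for some $y\in\spn\{y_1,\dots,y_k\}$. By Cauchy-Schwarz,
\[ (y^TAy)^2=(f^Ty)^2\le(f^TM^{-1}f)(y^TMy)\le(f^TM^{-1}f)\,y^TAy/\theta_k. \]
So $f^TA^{-1}f=y^TAy\le f^TM^{-1}f/\theta_k$, which is the second claim. The third follows from $1=(g^Ty_p)^2\le(g^TA^{-1}g)\,\theta_p$.
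\end{proof}

By the first claim, each rule multiplies $M$ by positive factors along orthogonal directions, in coordinates where $M=I$. In particular $M$ stays positive definite. Note that $L<p$ in Rules I and II, since $\theta_L\ge4\theta_p$ when $L\ge1$, and that $k\le q-1<p$ in Rule III.

\section{Warm-up: The Case $N=1$}\label{sec:warm}
With one sample, the natural preconditioner is the sample itself.

\begin{claim}\label{clm:one}
For every $N\ge1$, $Q(n,\kappa,N)\le\min\{n,\lceil\kappa\rceil\}$.
\end{claim}
\begin{proof}
Let $A_1$ be the first sample. Then $\kappa(A,A_1)\le\kappa(A,M_*)\,\kappa(M_*,A_1)\le\kappa^2$. By Fact~\ref{fct:cg} with $k=0$, PCG with $M=A_1$ has relative error at most $2e^{-2}<\frac12$ after $\lceil\kappa\rceil$ steps. It is exact after $n$ steps.
\end{proof}

This loses a square in the condition number. The lower bound shows that no solver can avoid this loss until it has about $n/\kappa$ samples. We now show how further samples remove it.

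\section{Proof of the Upper Bound}\label{sec:ub}
We show that the index $L$ bounds the cost of a system from above, and the progress of the learner from below. Both statements hold for the Ritz values on an arbitrary subspace $Z$.

\subsection{The Cost of a System}
For $\Lambda>0$, let
\[ J_\Lambda=\min\Big\{p,\ \min_{0\le k<p}\big(k+\Lambda\sqrt{\theta_{k+1}/\theta_p}\big)\Big\}. \]

\begin{lemma}\label{lem:cost}
Under Rule I, $J_\Lambda\le L+2\Lambda\sqrt{\kappa(L+1)}$. Under Rule II, $J_\Lambda\le L+3(\Lambda^2\kappa n)^{1/3}$.
\end{lemma}
\begin{proof}
For Rule I take $k=L$. Maximality of $L$ gives $\theta_{L+1}/\theta_p<4\kappa(L+1)$.

For Rule II let $\rho=(\Lambda^2\kappa n)^{1/3}$ and $k=\max\{L,\lfloor\rho\rfloor\}\le L+\rho$. If $k\ge p$ we are done. Otherwise maximality gives $\theta_{k+1}/\theta_p<4\kappa n/(k+1)\le4\kappa n/\rho$. So $\Lambda\sqrt{\theta_{k+1}/\theta_p}\le2\rho$.
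\end{proof}

\subsection{The Progress of an Update}
\begin{lemma}\label{lem:progress}
Starting from $M_0$, apply Rule I throughout, or Rule II throughout, to matrices $A_t$ with $\kappa(A_t,M_*)\le\kappa$. Then the indices $L_t$ satisfy $\sum_tL_t\le3n\ln\kappa(M_0,M_*)$.
\end{lemma}
\begin{proof}
Let $X=M_*^{-1/2}MM_*^{-1/2}$, and define
\[ \Phi_{\rm I}=n\ln\frac{\tr X}n-\ln\det X,\qquad\Phi_{\rm II}=n\ln\norm X-\ln\det X. \]
Then $0\le\Phi_{\rm I}\le\Phi_{\rm II}\le n\ln\kappa(M,M_*)$, where the first inequality is AM-GM. It suffices to show that an update with $L\ge1$ lowers the potential of its rule by at least $L/3$.

Let $F=F_L$ and $c=\lambda_n(A,M_*)$, so that $cA^{-1}\preceq M_*^{-1}\preceq c\kappa A^{-1}$. By Lemma~\ref{lem:dirs}, $\norm{F^TM_*^{-1}F}\le c\kappa/\theta_L$ and $g^TM_*^{-1}g\ge c/\theta_p$. The unknown scale $c$ cancels, leaving
\begin{equation}\label{eq:key}
\norm{F^TM_*^{-1}F}\le\frac{\kappa\,\theta_p}{\theta_L}\cdot g^TM_*^{-1}g.
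\end{equation}

Under Rule I we have $\kappa\theta_p/\theta_L\le1/(4L)$. So $\tr X$ changes by
\[ 2\tr(F^TM_*^{-1}F)-\tfrac12g^TM_*^{-1}g\le\Big(\frac{2L}{4L}-\frac12\Big)g^TM_*^{-1}g=0. \]
By Lemma~\ref{lem:dirs}, $\det X$ is multiplied by $3^L/2$. Hence $\Phi_{\rm I}$ drops by at least $L\ln3-\ln2\ge L/3$.

Under Rule II we have $\kappa\theta_p/\theta_L\le L/(4n)$. Since $M_*^{-1}\preceq\norm XM^{-1}$, we also have $g^TM_*^{-1}g\le\norm X$. By \eqref{eq:key}, $\norm X$ grows by at most $2\norm{F^TM_*^{-1}F}\le\frac L{2n}\norm X$. The determinant is multiplied by $3^L$. Hence $\Phi_{\rm II}$ drops by at least $L\ln3-L/2\ge L/3$.
\end{proof}

\subsection{From Sequences to Samples}
\begin{proof}[Proof of Theorem~\ref{thm:online}]
A run of length $q$ and its update use $q+1$ products. By Lemma~\ref{lem:ritz}, $q+1\le2+J_\Lambda$. By Lemma~\ref{lem:progress}, the average of the $L_t$ is at most $\beta$. Now average the bounds of Lemma~\ref{lem:cost}, using concavity of the square root.
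\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The training matrices $A_1,\dots,A_N$ are explicit, so we may use $Z=\R^n$. The Ritz values are then the eigenvalues $\lambda_i(A,M)$, and $L=L(A,M)$ depends only on $A$ and $M$.

Fix Rule I or Rule II. Let $M_1=A_1$, and let $M_{t+1}$ be the result of updating $M_t$ with $A_{t+1}$. Output $\hat M=M_t$ for a uniformly random $t\in\{1,\dots,N\}$. This takes time $O(Nn^3)$.

For the analysis, draw one more sample $A_{N+1}$. Since $M_t$ is independent of $A_{t+1}$, Lemma~\ref{lem:progress} shows that a fresh $A$ satisfies
\[ \E\,L(A,\hat M)=\frac1N\,\E\sum_{t=1}^NL(A_{t+1},M_t)\le\beta,\qquad\text{where }\beta=\frac{3n\ln\kappa}N. \]
So $L(A,\hat M)\le3\beta$ with probability at least $2/3$. By Fact~\ref{fct:cg} and $x_n=x^*$, PCG with $\hat M$ succeeds at every step $j\ge J_1$. By Lemma~\ref{lem:cost}, it therefore suffices to run
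\[ \big\lceil3\beta+2\sqrt{\kappa(1+3\beta)}\,\big\rceil\ \text{ steps with Rule I,}\qquad\big\lceil3\beta+3(\kappa n)^{1/3}\big\rceil\ \text{ steps with Rule II.} \]
The best of these two solvers and the one from Claim~\ref{clm:one} uses $O(R(n,\kappa,N/\ln\kappa))$ products.
\end{proof}

\section{Other Learning-Based Solvers}\label{sec:other}

\paragraph{Sparse approximate inverses.}
Suppose $M_*^{-1}$ lies in a known closed convex cone $\mathcal C$, such as the symmetric matrices with a given sparsity pattern. Rule I can be kept inside this class. At the start and after each update, replace $M$ by $S^{-1}$, where $S$ solves the convex program
\[ \min_{S\in\mathcal C\cap\PD}\ \tr(SM)-\ln\det S. \]
Optimality along the ray through $S$ gives $\tr(SM)=n$, so $\det S^{-1}\ge\det M$ by AM-GM. Optimality in the direction $M_*^{-1}$ gives $\tr(M_*^{-1}S^{-1})\le\tr(M_*^{-1}M)$. Thus $\Phi_{\rm I}$ does not increase, and the bounds on products under Rule I are unchanged.

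\paragraph{Least squares.}
For $B$ of full column rank, our upper bounds apply to $\min_x\norm{Bx-y}$ through the normal equations $A=B^TB$. Each product with $A$ costs one product with $B$ and one with $B^T$.

\paragraph{Learned multigrid.}
We turn to the two-level method studied in \cite{LGM20,BIW22}, in which a prolongation matrix $P$ is learned. Let $\Pi_P$ be the orthogonal projection onto its range, and let
\[ \omega(A,P)=\max_{x\ne0}\frac{\norm{(I-\Pi_P)x}^2}{x^TAx}. \]
This is the usual weak approximation constant, and it governs the number of cycles.\footnote{Suppose $A$ has unit diagonal and at most $s$ nonzeros per row, and let $T$ be its lower triangular part. By \cite{FVZ05}, the symmetric two-level cycle with Gauss-Seidel smoothing has $A$-norm contraction factor $1-1/\tilde\omega$. Here $\tilde\omega$ is defined like $\omega$, with the distance to the range of $P$ measured in the norm of $T^TT$ or $TT^T$, depending on the order of the sweeps. Their eigenvalues lie in $[\frac14,s^2]$, so $\omega/4\le\tilde\omega\le s^2\omega$.} Fix a partition of the coordinates into aggregates. Call $P$ \emph{aggregate-based} if each column is supported on one aggregate. With a single aggregate, this allows every $P$.

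\begin{theorem}\label{thm:amg}
Let $m\le\ell<n$, $H\ge1$ and $\delta\in(0,1]$. There is a polynomial time online algorithm that picks an aggregate-based $P_t$ with at most $\ell$ columns before seeing $A_t$, and has the following guarantee. If $\norm{A_t^{-1}}\le\Gamma$ for all $t$, then for every aggregate-based $P_*$ with $m$ columns,
\[ \sum_{t=1}^N\min\{\omega(A_t,P_t),H\}\le(1+\delta)\Big(\frac{\ell+1}{\ell+1-m}\sum_{t=1}^N\omega(A_t,P_*)+\frac{Hm}\delta\ln(1+N\Gamma)\Big). \]
\end{theorem}
\begin{proof}
We combine Frequent Directions with a log determinant potential, in the spirit of \cite{LACL16}. Maintain $C\succeq0$, block diagonal with respect to the aggregates and initially zero. Let $P_t$ be an aggregate-based basis of its range.

Given $A_t$, let $\omega=\omega(A_t,P_t)$ be attained by $x$ with $x^TA_tx=1$. Let $x_a$ be the restriction of $x$ to aggregate $a$, and let $w=\delta/\max\{H,\omega\}$. First add $w\sum_ax_ax_a^T$ to $C$. Then let $\sigma$ be the $(\ell+1)$-st largest eigenvalue of $C$, and replace each eigenvalue $\lambda$ by $\max\{\lambda-\sigma,0\}$. This keeps $C$ block diagonal, with rank at most $\ell$ and $\norm C\le N\Gamma$.

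Let $\gamma=\frac{\ell+1}{\ell+1-m}$, $\Pi=\Pi_{P_*}$, and $\Psi=\ln\det(I+C)-\gamma\tr((I-\Pi)C)$. Before the first step, $(I+C)^{-1}\succeq I-\Pi_{P_t}$. So that step raises $\ln\det(I+C)$ by
\[ \sum_a\ln\big(1+w\,x_a^T(I+C)^{-1}x_a\big)\ge\ln(1+w\omega)\ge\frac{w\omega}{1+\delta}=\frac{\delta\min\{\omega,H\}}{(1+\delta)H}. \]
Since $\Pi$ is block diagonal, the step raises $\tr((I-\Pi)C)$ by $w\norm{(I-\Pi)x}^2\le\frac\delta H\,\omega(A_t,P_*)$.

The second step subtracts a matrix $\Delta$ with $0\preceq\Delta\preceq\sigma I$ and $\tr\Delta\ge(\ell+1)\sigma$. The log determinant falls by at most $\tr\Delta$, while $\tr((I-\Pi)\Delta)\ge\tr\Delta-m\sigma\ge\tr\Delta/\gamma$. So $\Psi$ does not decrease.

Initially $\Psi=0$. Hadamard's inequality, in an orthonormal basis adapted to $\Pi$, gives $\ln\det(I+C)\le m\ln(1+\norm C)+\tr((I-\Pi)C)$. Hence $\Psi\le m\ln(1+N\Gamma)$ at the end. Summing the changes of $\Psi$ proves the theorem.
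\end{proof}

For independent samples, take $\ell=2m$ and output a random $P_t$. If $H=O(\E\,\omega(A,P_*))$, then $O(m\log(2+m\Gamma))$ samples give expected truncated cost $O(\E\,\omega(A,P_*))$. The bound of \cite{BIW22} grows with the number of nonzeros of $P$, and relies on exact empirical risk minimization. On the other hand, it covers every sparsity pattern, and loses no factor in cost or in the number of columns.

\begin{thebibliography}{GCYU25}\small
\bibitem[ACC+11]{ACC11} N.~Ailon, B.~Chazelle, K.~Clarkson, D.~Liu, W.~Mulzer, C.~Seshadhri. Self-improving algorithms. \emph{SIAM J. Comput.}, 2011.
\bibitem[AL86]{AL86} O.~Axelsson, G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 1986.
\bibitem[Ber20]{Ber20} L.~Bergamaschi. A survey of low-rank updates of preconditioners for sequences of symmetric linear systems. \emph{Algorithms}, 2020.
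\bibitem[BHSW20]{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[BIW22]{BIW22} P.~Bartlett, P.~Indyk, T.~Wagner. Generalization bounds for data-driven numerical linear algebra. \emph{COLT}, 2022.
\bibitem[BN89]{BN89} R.~Byrd, J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 1989.
\bibitem[CK25]{CK25} C.~Criscitiello, J.~Kim. Horospherically convex optimization on Hadamard manifolds, Part I. Preprint, 2025.
\bibitem[DEM26]{DEM26} M.~Derezi\'nski, E.~Epperly, R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem[DET25]{DET25} M.~L.~Do\u{g}an, A.~Erg\"ur, E.~Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618.
\bibitem[DH07]{DH07} J.~Dunagan, N.~Harvey. Iteratively constructing preconditioners via the conjugate gradient method. \emph{STOC}, 2007.
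\bibitem[DVZ20]{DVZ20} D.~Dadush, L.~V\'egh, G.~Zambelli. Rescaling algorithms for conic feasibility. \emph{Math. Oper. Res.}, 2020.
\bibitem[FVZ05]{FVZ05} R.~Falgout, P.~Vassilevski, L.~Zikatanov. On two-grid convergence estimates. \emph{Numer. Linear Algebra Appl.}, 2005.
\bibitem[GCYU25]{GCYU25} W.~Gao, Y.-C.~Chu, Y.~Ye, M.~Udell. Gradient methods with online scaling. \emph{COLT}, 2025.
\bibitem[GR17]{GR17} R.~Gupta, T.~Roughgarden. A PAC approach to application-specific algorithm selection. \emph{SIAM J. Comput.}, 2017.
\bibitem[IVY19]{IVY19} P.~Indyk, A.~Vakilian, Y.~Yuan. Learning-based low-rank approximations. \emph{NeurIPS}, 2019.
\bibitem[JLM+23]{JLM23} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, K.~Tian. Structured semidefinite programming for recovering structured preconditioners. \emph{NeurIPS}, 2023.
\bibitem[Kap94]{Kap94} I.~Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. \emph{Numer. Linear Algebra Appl.}, 1994.
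\bibitem[KCBT24]{KCBT24} M.~Khodak, E.~Chow, M.-F.~Balcan, A.~Talwalkar. Learning to relax: setting solver parameters across a sequence of linear system instances. \emph{ICLR}, 2024.
\bibitem[LACL16]{LACL16} H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, J.~Langford. Efficient second order online learning by sketching. \emph{NeurIPS}, 2016.
\bibitem[LCDM23]{LCDM23} Y.~Li, P.~Y.~Chen, T.~Du, W.~Matusik. Learning preconditioners for conjugate gradient PDE solvers. \emph{ICML}, 2023.
\bibitem[LGM+20]{LGM20} I.~Luz, M.~Galun, H.~Maron, R.~Basri, I.~Yavneh. Learning algebraic multigrid using graph neural networks. \emph{ICML}, 2020.
\bibitem[Lib13]{Lib13} E.~Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.
\bibitem[PdS+06]{PdS06} M.~Parks, E.~de~Sturler, G.~Mackey, D.~Johnson, S.~Maiti. Recycling Krylov subspaces for sequences of linear systems. \emph{SIAM J. Sci. Comput.}, 2006.
\bibitem[SO23]{SO23} S.~Sakaue, T.~Oki. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. \emph{AISTATS}, 2023.
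\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vla23]{Vla23} A.~Vladu. Interior point methods with a gradient oracle. \emph{STOC}, 2023.
\end{thebibliography}

\appendix

\section{Proof of the Lower Bound}\label{app:lb}

\subsection{A Single Hard System}
Let $r\ge500$, let $G\in\R^{r\times(r+2)}$ have independent standard Gaussian entries, and let $W=GG^T$. This is a Wishart matrix of order $r$ with $r+2$ degrees of freedom. The number $1/(W^{-1})_{ii}$ is the squared distance of row $i$ of $G$ from the span of the other rows, so it has distribution $\chi^2_3$. We use the identity $\E[1/\chi^2_{d+2}]=1/d$.

The next lemma is a version of the lower bound of \cite{BHSW20}. We give a direct proof for the error measure we need.

\begin{lemma}\label{lem:wishart}
If $q+1\le r/500$, then any algorithm that computes $q$ products with $W$ succeeds on the system $(W,e_1)$ with probability at most $1/5$.
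\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. Allowing one more product, we may also assume that it queries orthonormal vectors $v_1,\dots,v_{q+1}$ whose span contains its output. Let $V_j=[v_1\cdots v_j]$ and $D_j=V_j(V_j^TWV_j)^{-1}V_j^T$, with $D_0=0$. Define
\[ S_j=W-WD_jW,\qquad u_j=e_1-WD_je_1,\qquad\gamma_j=e_1^TD_je_1. \]
Then $S_jV_j=0$ and $V_j^Tu_j=0$. The first $j$ answers determine $W-S_j$, $u_j$ and $\gamma_j$.

We claim that given these answers, the restriction of $S_j$ to $V_j^\perp$ is Wishart of order $d=r-j$ with $d+2$ degrees of freedom. This is clear for $j=0$. Assume it for $j$, and take an orthonormal basis of $V_j^\perp$ that is determined by the answers and starts with $v_{j+1}$. Rotating the first row of a Gaussian factor onto a coordinate axis, we can write
\[ S_j=\begin{pmatrix}a&\sqrt a\,z^T\\ \sqrt a\,z&zz^T+S'\end{pmatrix},\qquad u_j=\begin{pmatrix}\alpha\\u'\end{pmatrix}. \]
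Here $a\sim\chi^2_{d+2}$, $z\sim\mathcal N(0,I_{d-1})$, and $S'$ is Wishart of order $d-1$ with $d+1$ degrees of freedom, and the three are independent. The next answer reveals exactly $a$ and $z$. One step of Gaussian elimination gives, on $V_{j+1}^\perp$,
\[ S_{j+1}=S',\qquad u_{j+1}=u'-\alpha z/\sqrt a,\qquad\gamma_{j+1}=\gamma_j+\alpha^2/a. \]
This proves the claim. Moreover, given the first $j$ answers,
\[ \E\norm{u_{j+1}}^2=\norm{u'}^2+\alpha^2\frac{d-1}d\le\norm{u_j}^2,\qquad\E[\gamma_{j+1}-\gamma_j]=\frac{\alpha^2}d\le\frac{\norm{u_j}^2}d. \]
Since $\norm{u_0}=1$, we get $\E\gamma_{q+1}\le(q+1)/(r-q)\le1/499$.

The best approximation to $x^*=W^{-1}e_1$ in the span of the queries is $D_{q+1}e_1$. Its squared error is $\norm{x^*}_W^2-\gamma_{q+1}$, where $\norm{x^*}_W^2=(W^{-1})_{11}$. So success requires $\gamma_{q+1}\ge\frac34(W^{-1})_{11}$. Then either $1/(W^{-1})_{11}\ge30$ or $\gamma_{q+1}\ge1/40$. By Markov's inequality, each of these has probability at most $1/10$.
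\end{proof}

Call $W$ \emph{good} if $\tr W^{-1}\le10r$ and $\norm W\le9r$. Since $\E\tr W^{-1}=r$, the first condition fails with probability at most $1/10$. The same holds for the second, by the standard bound $\Pr[\norm G>\sqrt r+\sqrt{r+2}+t]\le e^{-t^2/2}$. So conditioned on $W$ being good, the success probability in Lemma~\ref{lem:wishart} is at most $1/4$.

\subsection{A Common Preconditioner}
Let $500\le r\le n$ and $K=10N$. Let $W_1,\dots,W_K$ be independent copies of $W$, each conditioned to be good. Let $U_1,\dots,U_K\in\R^{n\times r}$ have orthonormal columns and be independent of the $W_i$. Define
\[ A_i=U_iW_iU_i^T+(I-U_iU_i^T),\qquad b_i=U_ie_1, \]
and let $\mathcal D$ be uniform over these $K$ systems.

\begin{lemma}\label{lem:common}
There is an absolute constant $C_0$ with the following property. In each of the cases below, the $U_i$ can be chosen so that $\mathcal D$ is $\kappa$-preconditionable with probability at least $0.99$.
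\begin{enumerate}
\item[(a)] $90r^2\le\kappa$.
\item[(b)] $20r\le\kappa$ and $Kr\le n$.
\item[(c)] $N\le n$ and $C_0\,(r+r^2N/n+r^3/n)\le\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
The eigenvalues of $A_i$ lie in $[1/(10r),9r]$, so in case (a) we take $M_*=I$.

For the other cases let $B_i=U_iW_i^{-1}U_i^T$, $B=\sum_iB_i$ and $B_{-i}=B-B_i$. Take $M_*^{-1}=I+B$. Then $M_*^{-1}\succeq A_i^{-1}$, so $\lambda_n(A_i,M_*)\ge1$. Next, $\norm{A_i^{1/2}B_iA_i^{1/2}}=1$ and $A_i\preceq9rU_iU_i^T+I$. Therefore
\begin{equation}\label{eq:common}
\kappa(A_i,M_*)\le\norm{A_i}+1+\norm{B_{-i}^{1/2}A_iB_{-i}^{1/2}}\le9r+1+9r\norm{U_i^TB_{-i}U_i}+\norm B.
\end{equation}
In case (b), give the $U_i$ mutually orthogonal ranges. Then $U_i^TB_{-i}U_i=0$ and $\norm B\le10r$, so \eqref{eq:common} is at most $20r$.

In case (c), let the $U_i$ be independent and Haar distributed, and condition on the $W_i$. We use two facts. First, if $z$ is uniform on the unit sphere of $\R^n$ and $D\succeq0$, then
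\begin{equation}\label{eq:mgf}
\E\exp(s\,z^TDz)\le\exp(2s\tr D/n)\qquad\text{for }0\le s\le n/(4\norm D).
\end{equation}
Indeed, by Jensen's inequality applied to the squared length, the left side can only grow if $z$ is replaced by a $\mathcal N(0,I/n)$ vector. It then equals $\det(I-2sD/n)^{-1/2}$, and $(1-u)^{-1/2}\le e^u$ for $u\in[0,\frac12]$. Second, the unit sphere of $\R^m$ has a net of at most $9^m$ points $x$ such that $\norm D\le2\max_xx^TDx$ for every $D\succeq0$ \cite[Section 4.4]{Ver18}.

We first bound $\norm B$. For a fixed unit vector $x$, the terms $x^TB_ix$ are independent. Each has the form $z^TDz$ with $\norm D\le\tr D\le10r$. By \eqref{eq:mgf} with $s=n/(40r)$, we have $\E\exp(s\,x^TBx)\le e^{K/2}\le e^{5n}$. So $\Pr[x^TBx\ge320r]\le e^{-3n}$. A union bound over the net gives $\norm B\le640r$, except with probability $(9/e^3)^n\le2^{-n}$.

Now fix $i$, and condition on a value of $B_{-i}$ with $\norm{B_{-i}}\le640r$. Note that $\tr B_{-i}\le10rK$, and that $U_i$ is independent of $B_{-i}$. For a fixed unit vector $y\in\R^r$, the vector $U_iy$ is uniform on the sphere. By \eqref{eq:mgf} with $s=n/(2560r)$,
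\[ \Pr\Big[y^TU_i^TB_{-i}U_iy\ge\frac{20rK+2560r(3r+\ln K)}n\Big]\le\frac{e^{-3r}}K. \]
Take a union bound over a net in $\R^r$ and over $i$. Except with probability $2^{-n}+2^{-r}<0.01$, we have $\norm B\le640r$ and $\norm{U_i^TB_{-i}U_i}=O(r(N+r)/n)$ for all $i$. Substituting in \eqref{eq:common} proves case (c).
\end{proof}

\subsection{Completing the Proof}
Suppose that $r$ satisfies one of the cases of Lemma~\ref{lem:common}. Consider a solver with $q+1\le r/500$, run on the random distribution $\mathcal D$.

The index $i$ of the fresh system occurs among the $N$ training indices with probability at most $1/10$. Otherwise, $W_i$ is independent of the training data and of $U_i$, and we may reveal $U_i$ to the solver. A product with $A_i$ can then be simulated by one product with $W_i$. Moreover,
\[ \norm{U_i^T\hat x-W_i^{-1}e_1}_{W_i}\le\norm{\hat x-A_i^{-1}b_i}_{A_i},\qquad\norm{W_i^{-1}e_1}_{W_i}=\norm{A_i^{-1}b_i}_{A_i}. \]
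So success on $(A_i,b_i)$ yields success on $(W_i,e_1)$, which has probability at most $1/4$. The overall success probability is thus at most $0.35$.

A solver that meets Definition~\ref{def:curve} would succeed with probability at least $0.99\cdot\frac23=0.66$. Hence $Q+1>r/500$, and so $Q>r/1000$. The last inequality also holds for $r<500$, since $Q\ge1$.

Taking the largest admissible $r\le n$ in each case, we get $Q=\Omega(R_a+R_b+R_c)$, where
\[ R_a=\min\{n,\sqrt\kappa\},\qquad R_b=\min\{\kappa,n/N\},\qquad R_c=\min\{n,\kappa,\sqrt{\kappa n/N},(\kappa n)^{1/3}\}. \]
Case (c) requires $N\le n$, but for $N>n$ we have $R_c\le R_a$. Finally, $\sqrt{\kappa(1+n/N)}\le\sqrt\kappa+\sqrt{\kappa n/N}$ implies $R(n,\kappa,N)\le R_a+R_b+R_c$. This proves the lower bound in Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}
Here $M_*$ may be worse than $M$ on some systems, so an update can move away from $M_*$. We use the potential $\Phi(M)=d_2(M,M_*)^2$, which limits the harm from such an update. The distance $d_2$ is unchanged if both arguments are inverted, or if the same congruence is applied to both.

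We need two facts. Let $M_u=\exp(S+uT)$ for commuting symmetric $S,T$, and let $X_u=M_u^{1/2}M_*^{-1}M_u^{1/2}$. Then $\Phi(M_u)=\tr\ln^2X_u$ and $\frac d{du}X_u=\frac12(TX_u+X_uT)$. Therefore
\begin{equation}\label{eq:deriv}
\tfrac d{du}\Phi(M_u)=2\tr(T\ln X_u).
\end{equation}
Also, if $X\in\PD$ and $V$ has orthonormal columns, then
\begin{equation}\label{eq:jensen}
\tr(V^T(\ln X)V)\le\ln\det(V^TXV).
\end{equation}
To see this, rotate the columns of $V$ so that $V^TXV$ is diagonal, and apply Jensen's inequality to each column.

\subsection{One Update}
\begin{lemma}\label{lem:step}
Let $F\in\R^{n\times k}$ satisfy $F^TM^{-1}F=I$, and let $\xi\ge0$. Then
\[ \Phi\big(M+(e^\xi-1)FF^T\big)\le\Phi(M)+2\xi\ln\det(F^TM_*^{-1}F)+k\xi^2. \]
\end{lemma}
\begin{proof}
After a congruence we may assume $M=I$. Let $M_u=\exp(uFF^T)=I+(e^u-1)FF^T$. By \eqref{eq:deriv} and \eqref{eq:jensen},
\[ \tfrac d{du}\Phi(M_u)\le2\ln\det(F^TX_uF)=2ku+2\ln\det(F^TM_*^{-1}F). \]
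Integrate over $u\in[0,\xi]$.
\end{proof}

\begin{lemma}\label{lem:rule3}
Consider a run of length $q$, and let $\tau=\tau(A,M_*)$. The update of Rule III, before compression, raises $\Phi$ by at most
\[ \frac{4\delta}H\,\tau-4(1-2\delta)\eta. \]
If $q-1\ge3\tau$, the first term can be omitted.
\end{lemma}
\begin{proof}
Let $j=q-1$. The claim is trivial if $j=0$, so assume $j\ge1$. Write $F=F_k$ and $v=y_p$. Let $M'=M+(e^{\eta/k}-1)FF^T$, and let $M''$ be the updated matrix. Since $F^Tv=0$, we have $M'v=g$ and $v^TM'v=1$. The Sherman-Morrison formula gives $(M'')^{-1}=(M')^{-1}+(e^\eta-1)vv^T$.

Apply Lemma~\ref{lem:step} to $M$ and $M_*$, and then to $(M')^{-1}$ and $M_*^{-1}$. This gives
\begin{equation}\label{eq:twosteps}
\Phi(M'')-\Phi(M)\le2\eta\,\zeta+2\eta^2,\qquad\zeta=\tfrac1k\ln\det(F^TM_*^{-1}F)+\ln(v^TM_*v).
\end{equation}
Let $\lambda_i=\lambda_i(A,M_*)=\lambda_i(M_*^{-1},A^{-1})$. By eigenvalue interlacing and Lemma~\ref{lem:dirs},
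\[ \det(F^TM_*^{-1}F)\le\det(F^TA^{-1}F)\prod_{i\le k}\lambda_i\le\theta_k^{-k}\prod_{i\le k}\lambda_i. \]
Also $v^TM_*v\le v^TAv/\lambda_n=\theta_p/\lambda_n$. Therefore
\[ \zeta\le\frac1k\sum_{i\le k}\ln\frac{\lambda_i}{\lambda_n}-\ln\frac{\theta_k}{\theta_p}. \]

Let $h$ attain the minimum in the definition of $\tau$, and write $\tau=s+w$ with $s=\Lambda(A)\sqrt{\lambda_{h+1}/\lambda_n}$. Since $k\ge\delta j$,
\[ \frac1k\sum_{i\le k}\ln\frac{\lambda_i}{\lambda_n}\le\ln\frac{\lambda_{h+1}}{\lambda_n}+\frac1k\sum_{i\le h}\ln\frac{\lambda_i}{\lambda_{h+1}}\le2\ln\frac s{\Lambda(A)}+\frac{2w}j. \]
Since $k-1<\delta j$, Lemma~\ref{lem:ritz} with index $k-1$ gives $\Lambda(A)\sqrt{\theta_k/\theta_p}\ge(1-\delta)j$. Using $-\ln(1-\delta)\le\frac32\delta$, we get
\[ \frac\zeta2\le\ln\frac sj+\frac wj+\frac32\delta. \]
In general, $\ln(s/j)+w/j\le\tau/j-1$. If $j\ge3\tau$, then $w/j\le w/\tau\le\ln(\tau/s)$, and so $\ln(s/j)+w/j\le\ln(\tau/j)\le-1$. Substitute these bounds in \eqref{eq:twosteps}, and use $\eta/j=\delta/H$ and $\eta\le\delta$.
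\end{proof}

\subsection{Compression}\label{app:compress}
Work in coordinates where $M_0=I$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $\ln M$. For $u\ge0$, obtain $M_u$ by replacing each $\sigma_i$ with $\operatorname{sign}(\sigma_i)\max\{|\sigma_i|-u,0\}$. Let $\bar\sigma$ be the $(\ell+1)$-st largest of the $|\sigma_i|$, or zero if $\ell=n$. Compression replaces $M$ by $M_{\bar\sigma}$, stored as $I$ plus at most $\ell$ rank one terms.

\begin{lemma}\label{lem:compress}
Up to any point in the algorithm, the compressions raise $\Phi$ by at most $4\delta\sum_t\eta_t$ in total.
\end{lemma}
\begin{proof}
If $\ell=n$, compression does not change $M$. So assume $\ell<n$, and consider one compression. Let $V_+$ and $V_-$ hold orthonormal eigenvectors with $\sigma_i>u$ and $\sigma_i<-u$, respectively. For all but finitely many $u$, \eqref{eq:deriv} applies with $T=V_-V_-^T-V_+V_+^T$. By \eqref{eq:jensen},
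\begin{align*}
\tfrac d{du}\Phi(M_u)&\le2\ln\det(V_+^TX_u^{-1}V_+)+2\ln\det(V_-^TX_uV_-)\\
&\le2\ln\det(V_+^TM_*V_+)+2\ln\det(V_-^TM_*^{-1}V_-)\ \le\ 2d_1(I,M_*).
\end{align*}
The second inequality holds since the eigenvalues of $M_u$ exceed $1$ on $V_+$ and are below $1$ on $V_-$. The third is interlacing: the two log determinants are at most the sums of the positive and the negative parts of the eigenvalues of $\ln M_*$, respectively. So this compression raises $\Phi$ by at most $2\delta\ell\bar\sigma$.

It remains to bound the sum of the thresholds. The quantity $d_1(M,I)$ starts at zero. The first half of an update lowers no $\sigma_i$ (in sorted order), and raises their sum by $\eta$. The second half raises no $\sigma_i$, and lowers their sum by $\eta$. So an update raises $d_1(M,I)$ by at most $2\eta$. A compression lowers it by at least $\ell\bar\sigma$. Hence $\ell\sum\bar\sigma\le2\sum_t\eta_t$, and the lemma follows.
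\end{proof}

\subsection{Completing the Proof}
Since $\Phi\ge0$, Lemmas~\ref{lem:rule3} and~\ref{lem:compress} give
\[ 4(1-3\delta)\sum_t\eta_t\le\Phi(M_0)+\frac{4\delta}H\sum_{t=1}^N\tau(A_t,M_*). \]
Substituting $\eta_t=\delta(q_t-1)/H$ yields the bound in the theorem.

Now allow retries. A run that leaves its system unsolved has $q-1=H-1\ge3\tau$, so by Lemma~\ref{lem:rule3} it adds no term to the right side. Each system has at most one other run. Thus the inequality holds for every finite prefix of the runs. Each unsuccessful run adds a fixed positive amount to the left side, so there are finitely many of them.

Finally we bound the running time for $M_0=I$. Store $M-I$ and $M^{-1}-I$ as sums of signed rank one terms. By Lemma~\ref{lem:dirs}, an update adds
\[ -(1-e^{-\eta/k})(M^{-1}F_k)(M^{-1}F_k)^T+(e^\eta-1)y_py_p^T \]
to $M^{-1}$. During a run, applying $M$ or $M^{-1}$ takes time $O(n\ell)$. So a run of length $q\le\min\{H,n\}$, together with its update, takes time $O(qn\ell+nq^2)$ and creates at most $q$ terms. Compressing $m$ terms, where $2\ell<m\le2\ell+H$, takes time $O(nm^2)$. At least $m/2$ of these terms were created since the previous compression. The amortized time per product is therefore $O(n(\ell+H))$.\qed

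\section{Connection to Prior Work}\label{app:related}
The approach of \cite{GR17,BIW22} would bound the pseudo-dimension or the fat shattering dimension of the class of losses. Here the natural loss of $M$ on a system is $q/H$, where $q$ is the length of the run cut off at $H$. The next claim shows that the $\frac14$-fat shattering dimension of this class, and hence its pseudo-dimension, is $\Omega(n^2)$. So the sample bounds in this paper do not follow by bounding these dimensions.

\begin{claim}
Let $3\le H\le n/3$. There are $\lfloor n/3\rfloor^2$ systems such that for every subset of them, some $M$ gives runs of length $1$ on the subset and of length $H$ on the rest.
\end{claim}
\begin{proof}
Let $J=TT^T$, where $T$ is lower bidiagonal of order $H$, with unit diagonal and subdiagonal $\epsilon,1/\epsilon,1,\dots,1$. Consider unpreconditioned conjugate gradients on $(J,e_1)$. Its $k$-th iterate solves the leading $k\times k$ subsystem. So for $k<H$, $\norm{r_k}$ is the product of the first $k$ subdiagonal entries of $T$. Thus $\norm{r_1}=\epsilon$, and $\norm{r_k}=1$ for $2\le k<H$.

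Take disjoint sets $I_1,I_2,I_3$ of $\lfloor n/3\rfloor$ coordinates each. For $(i,j)\in I_1\times I_2$, let $A_{ij}$ equal $J$ on the coordinates $i$, $j$ and $H-2$ fixed elements of $I_3$, in that order, and the identity elsewhere. The right-hand side is $e_i$. Given a subset of the pairs, let $E$ be symmetric, with $E_{ij}=E_{ji}=-1$ on the subset, $E_{ij}=E_{ji}=1$ on the other pairs, and zeros elsewhere. Let $M^{-1}=I+\gamma E$ for a small $\gamma>0$.

The first search direction is $z=e_i+\gamma Ee_i$, and the step length is $1/(z^TA_{ij}z)=1-2\gamma\epsilon E_{ij}+O(\gamma^2)$. Coordinate $j$ of $A_{ij}z$ is $\epsilon+\gamma(1+\epsilon^2)E_{ij}$, and all coordinates of $r_1$ other than $j$ are $O(\gamma)$. Therefore
\[ \norm{r_1}=\epsilon+\gamma(1-\epsilon^2)E_{ij}+O(\gamma^2). \]
For small $\gamma$, the run stops after one step exactly when $E_{ij}=-1$. Otherwise, by continuity, $\norm{r_k}>\epsilon$ for all $k<H$, and the run has length $H$.
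\end{proof}

\end{document}
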